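# The Query Complexity of Sparse Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse tensor PCA one observes $Y=W+\lambda x^{\otimes p}$, where $W$ is Gaussian noise and $x\in\mathbb R^n$ is a flat $k$-sparse unit vector. The limited brute force algorithm of Choo and d'Orsi finds the support of $x$ at signal strength $\lambda\approx(k/t)^{p/2}$ by evaluating the multilinear form of $Y$ about $n^t$ times. We ask how many evaluations are necessary.

For $k\le n/200$ and $p\ge t\ln(n/k)$, the answer is $(\Theta(n/k))^t$, up to a factor $O(n^2)$. A subsampled limited brute force search attains this bound. The lower bound is unconditional, and it allows adaptive queries, exact answers and unlimited computation.

At lower orders, fewer evaluations can suffice. We give a formula for their number at every order, tight up to polynomial factors and the constant in the base of the exponential.

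Finally, we show that at high order, quantum queries give a quadratic speedup and no more.

## 1 Introduction

The sparse spiked tensor model consists of a single observation

$$Y=W+\lambda x^{\otimes p}\in\otimes^p\mathbb R^n. \tag{SSTM}$$

Here $W$ has i.i.d. $N(0,1)$ entries. The signal $x$ belongs to the set $U_k$ of vectors with exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$. The task is to find $\operatorname{supp}(x)$.

Choo and d'Orsi [CdO21] studied this model with an order $p$ that may grow with $n$, for instance $p=n^{0.1}$. For each $t\le k$, their *limited brute force* algorithm searches over $U_t$. It succeeds at $\lambda\approx(k/t)^{p/2}$ and takes time $O(pn^{p+t})$.

When $p$ is large, most of this time is the factor $n^p$ spent on reading the tensor. The search itself uses $Y$ only through **queries** of the form

$$(u_1,\dots,u_p)\longmapsto\langle Y,u_1\otimes\cdots\otimes u_p\rangle,$$

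and it makes $O(n^t)$ of them. Many other methods use $Y$ in the same way. Reading an entry is one query, and computing a gradient of $u\mapsto\langle Y,u^{\otimes p}\rangle$ takes at most $pn$. So power iteration, message passing, gradient descent and Metropolis chains are all query algorithms. This leads to our question:

> *Is limited brute force optimal among all algorithms that evaluate the tensor?*

For $t\ll p$, the search makes far fewer queries than $Y$ has entries. One can therefore hope to answer the question without any complexity assumption.

### 1.1 Related work

#### 1.1.1 Trade-offs between signal strength and running time

For $p=2$, the trade-off is due to [DKWB19, HSV20]. It was extended to tensors in [CdO21], together with a low-degree lower bound for distinguishing. Later work gives local search algorithms [LSTZ25], lower bounds for families of Markov chains [CSZ24], and low-degree lower bounds for estimation [FS26, TWZ26]. Each of these lower bounds restricts the computation that an algorithm performs. We restrict only its access to the data.

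#### 1.1.2 Query lower bounds

Adaptive matrix-vector queries to a spiked matrix are analyzed in [SER18], and vector contractions of a dense spiked tensor of order three in [Sph27]. At fixed order such bounds are necessarily polynomial in $n$. Statistical query bounds for tensor PCA [DH20] allow the oracle to perturb its answers, whereas our answers are exact.

The closest work is by Meyer, Swartworth and Woodruff [MSW25]. They prove exponential lower bounds for rank-one queries by planting a product of $p$ *independent* dense vectors in Gaussian noise, assuming that the queries are well conditioned. In (SSTM) the same sparse vector occupies every mode, so there is no independence across modes. We make no conditioning assumption, and we determine the exponent as a function of $\lambda$.

A deterministic bound on projections onto spans of tensor powers appears in [ZS26, Lemma A.1]. Its proof reserves separate modes for the spanning vectors. Here their number can be exponentially larger than $p$.

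#### 1.1.3 Quantum algorithms

For dense tensor PCA, quantum algorithms give a nearly quartic speedup over the corresponding classical spectral methods [Has20, SOKB24]. A quantum lower bound for entry queries to a Gaussian matrix is proved in [CGW24]. We know of no earlier query lower bound, classical or quantum, that matches the limited brute force trade-off.

### 1.2 Results

Throughout, $p\ge2$ and $1\le t\le k\le n/200$. Algorithms know all the parameters.

#### 1.2.1 High order

**Theorem 1 (Optimality of limited brute force, Informal).** *Let $p\ge t\ln(n/k)$.*

1. *If $\lambda\gtrsim t\sqrt{\ln n}\,(k/t)^{p/2}$, then $n^2(25n/k)^t$ queries suffice to recover $\operatorname{supp}(x)$.*
2. *If $\lambda\lesssim(k/t)^{p/2}$, then $\Omega\big((n/200k)^t\big)$ queries are needed to recover $\operatorname{supp}(x)$, or to distinguish $Y$ from $W$.*

Lowering $t$ by one multiplies $(k/t)^{p/2}$ by at least $\sqrt{n/k}$. So for $k\le n^{1-\epsilon}$, the two conditions on $\lambda$ differ only by a shift of $O(1/\epsilon)$ in $t$. The algorithm spends polynomial time per query, so the theorem also determines the running time when evaluations have unit cost. Unlike the low-degree threshold of [CdO21], the bound has no transition near $k=\sqrt n$.

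#### 1.2.2 Arbitrary order

At lower orders it can pay to combine many queries that are individually uninformative. Let $N$ be the number of distinct values among $p$ independent uniform draws from $[k]$. For $\lambda\ge1$, call $s\in[k]$ **admissible** if $\lambda^2\,\mathbb P[N\le s]\ge1$. This says that the entries of the spike with at most $s$ distinct indices have total squared norm at least one. Define

$$\Phi_a(\lambda)=\min_{s\text{ admissible}}\Big(\frac{an}{k}\Big)^s\max\Big\{1,\frac{(k/s)^p}{\lambda^2}\Big\}.$$

The first factor is the cost of placing an $s$-sparse query inside the support. The second is the number of such queries needed to overcome the noise.

**Theorem 2 (Query complexity at every order, Informal).** *For $\lambda\ge n^2$, the number of queries needed to recover $\operatorname{supp}(x)$ lies between $\Phi_{1/200}(20\lambda)/(120n)$ and $n^3\,\Phi_{25}(\lambda/n^2)$.*

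#### 1.2.3 Quantum queries

**Theorem 3 (Optimality of Grover search, Informal).** *For $p\gg t\ln(n/k)$, Theorem 1 holds for quantum queries with exponent about $t/2$ in place of $t$.*

For polynomially related parameters, all the exponents are sharp.

**Corollary 4.** *Fix $0<\alpha,\beta<\kappa<1$. Let $k=\lfloor n^\kappa\rfloor$, $p=\lfloor n^\beta\rfloor$, $\tau=n^\alpha$ and $\lambda=(k/\tau)^{p/2}$. The number of queries needed to recover the support of every $x\in U_k$ with probability $0.9$ is*

$$(n/k)^{(1+o(1))\tau}\quad\text{if }\alpha<\beta,\qquad\qquad\binom np^{\frac{\alpha-\beta}{\kappa-\beta}+o(1)}\quad\text{if }\alpha>\beta.$$

*If $\alpha<\beta$, the number of quantum queries needed, with a query register of $\operatorname{poly}(n)$ qubits, is $(n/k)^{(1/2+o(1))\tau}$.*

**Remark (Scope).** Since $n^p$ queries reveal $Y$, our lower bounds are superpolynomial only when $p$ grows. They say nothing about algorithms that read the whole tensor. For small fixed $p$, the polynomial factors in Theorem 2 hide the answer.

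**Remark (Rank one is essential).** Suppose that $2t\le k$, that $p\ge3t\log_2(2n)$ is even, and that $\lambda=(k/t)^{p/2}/10$. Then a *single* unrestricted linear measurement distinguishes $Y$ from $W$ (Appendix A.4). So Theorem 1 cannot follow from a low-degree distinguishing bound, or from a bound for general linear measurements.

### 1.3 Notation and outline of paper

**Notation.** Norms of tensors are Euclidean. A *product tensor* has the form $u_1\otimes\cdots\otimes u_p$. We write $\xi=\sqrt k\,x\in\{0,\pm1\}^n$, $\rho=k/n$ and $\ell=\lfloor\ln(n/64k)\rfloor$. Thus

$$\ell\ge1,\qquad16\rho\le e^{-\ell}/4,\qquad\frac n{200k}\le e^\ell\le\frac nk. \tag{1}$$

In all lower bounds, $x$ is uniform in $U_k$.

**Outline.** Section 2 describes the main ideas, and Section 3 collects preliminaries. Sections 4 and 5 prove the upper and lower bounds in Theorems 1 and 2. Section 6 proves Theorem 3. Appendix A contains the deferred proofs, including that of Corollary 4.

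## 2 Hiding the signal from the span of the queries

A query $u^{\otimes p}$ with $\|u\|=1$ has signal $\lambda\langle u,x\rangle^p$. At $\lambda=(k/t)^{p/2}$ this exceeds the noise only if $\langle u,x\rangle^2>t/k$, which has probability at most about $\rho^t$. If every answer came with fresh noise, a union bound would prove the lower bound.

But all answers share the noise $W$, and an algorithm can cancel it. For example, the values of the polynomial $u\mapsto\langle Y,u^{\otimes p}\rangle$ on any small ball determine it everywhere, even if the whole ball is nearly orthogonal to $x$. We must therefore bound $\|\Pi x^{\otimes p}\|$, where $\Pi$ projects onto the *span* of the $Q$ queries.

**A second moment bound.** Consider the part of $\xi^{\otimes r}$ with exactly $s$ distinct indices. We show that its projection has expected squared norm at most $Q(16\rho)^ss^r$. For an arbitrary subspace of dimension $Q$ this is false, because entries in which every index occurs an even number of times are nonnegative and add up without cancellation.

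For a span of product tensors, we may cut the modes in two and project only on the left part. This makes terms with different right parts orthogonal. A random cut places every repeated index on both sides with probability at least $2^{-s}$. The indices that occur once are handled by the random signs of $x$.

**Blocks of modes.** At $r=p$ this expectation is dominated by rare signals. The function $e^{-\ell s}s^r$ peaks at $s=t$ when $r=t\ell$. We therefore divide the modes into blocks of about that size and bound the projection by a product over blocks. This is where $p\ge t\ln(n/k)$ is used.

**Quantum queries.** A quantum algorithm has no single span of queries. We instead plant a Poisson number of spikes, with mean $\gamma$. The projection bound shows that the acceptance probability is close to a low-degree polynomial in $\gamma$ on a long interval. Its derivative at zero is the distinguishing advantage, and it must be small. This adapts the polynomial method [BBC+01], in the form with a density parameter used by Zhandry [Zha12].

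## 3 Preliminaries

### 3.1 Words and spans

For $B\subseteq[p]$, we call $w\in[n]^B$ a *word*, and we call its distinct values its *letters*. With $\xi_w=\prod_{a\in B}\xi_{w_a}$ and $e_w=\bigotimes_{a\in B}e_{w_a}$, we have $\xi^{\otimes B}=\sum_w\xi_we_w$. For $s\le p$, the number of words of length $p$ with a given set of $s$ letters is at least

$$s!\,s^{p-s}\ge e^{-s}s^p. \tag{2}$$

Given product tensors $\bigotimes_{a\in[p]}u_{q,a}$ for $q\in[Q]$, let $\Pi_B$ be the orthogonal projector onto the span of the tensors $\bigotimes_{a\in B}u_{q,a}$. Write $\Pi=\Pi_{[p]}$. Each $\Pi_B$ has rank at most $Q$. If $B$ is the disjoint union of $L$ and $R$, inclusion of ranges gives

$$\Pi_B\preceq\Pi_L\otimes\Pi_R\preceq\Pi_L\otimes I. \tag{3}$$

### 3.2 Adaptive queries

Let $P_X$ be the law of an algorithm's output on the input $W+X$. The following lemma reduces adaptive algorithms to a question about spans. Its proof, in Appendix A.1, uses the standard orthogonalization of queries (see [SER18]).

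**Lemma 5.** *Consider a randomized adaptive algorithm making at most $Q$ queries. Let $\Pi$ project onto the span of its queries when it is run on $W$ alone. For every tensor $X$ and every $\eta>0$,*

$$d_{\rm TV}(P_0,P_X)\le\mathbb P\big[\|\Pi X\|>\eta\big]+\eta/2.$$

We call an algorithm **blind** if $\mathbb E_x\,d_{\rm TV}(P_0,P_{\lambda x^{\otimes p}})\le1/10$. A blind algorithm distinguishes $Y$ from $W$ with advantage at most $1/10$. It outputs $\operatorname{supp}(x)$ with probability at most $1/10+1/\binom nk$.

The projector in Lemma 5 is independent of $x$. Hence all $Q$-query algorithms are blind provided that, for every fixed span of $Q$ product tensors,

$$\mathbb P_x\big[\lambda\|\Pi x^{\otimes p}\|>1/10\big]\le1/20. \tag{4}$$

## 4 Recovery Algorithms

### 4.1 Subsampled limited brute force

Our first algorithm is a variant of those in [DKWB19, CdO21]. It searches only within groups of about $nt/k$ coordinates, as is done for planted clique in [RS20].

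> **Algorithm 1.** Set $\nu=6\sqrt{t\ln2n}$.
> 1. Divide $[n]$ as evenly as possible into $\lfloor k/t\rfloor$ groups. Let $\mathcal L$ be the set of $u\in U_t$ supported within one group.
> 2. For each $u\in\mathcal L$, query $y_i=\langle Y,u^{\otimes(p-1)}\otimes e_i\rangle$ for all $i\in[n]$. If $\max_i|y_i|>3\nu$, return $\{i:|y_i|>\nu\}$.

**Theorem 6.** *Let $x\in U_k$ and $\lambda\ge30t\sqrt{\ln2n}\,(k/t)^{p/2}$. Algorithm 1 makes at most $n^2(25n/k)^t$ queries and returns $\operatorname{supp}(x)$ with probability at least $1-n^{-2}$. This remains true if each answer is perturbed by at most $\nu/2$.*

*Proof.* Each group has at most $4nt/k$ elements, so $|\mathcal L|\le k(8en/k)^t$. This gives the query bound.

Each of the at most $n(2n)^t$ queries has $N(0,1)$ noise. By a union bound, with probability at least $1-n^{-2}$ all the noise terms are at most $\nu/2$ in absolute value. Then, including the perturbation, each $y_i$ is within $\nu$ of $\lambda\langle u,x\rangle^{p-1}x_i$.

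This last quantity vanishes off the support, and it has the same magnitude $\sigma(u)$ at every support coordinate. If the test in step 2 passes, then $\sigma(u)>2\nu$, so the returned set is $\operatorname{supp}(x)$.

Finally, some group contains $t$ support coordinates. The vector $u$ that has the signs of $x$ on these coordinates satisfies $\sigma(u)=\lambda(t/k)^{p/2}/\sqrt t\ge5\nu$, so it passes the test. ∎

### 4.2 Combining weak queries

**Theorem 7.** *Let $\lambda_0\ge1$ and $\lambda\ge n^2\lambda_0$. There is an algorithm that makes at most $n^3\Phi_{25}(\lambda_0)$ nonadaptive queries and, for each $x\in U_k$, returns $\operatorname{supp}(x)$ with probability at least $0.99$.*

*Proof.* Let $s$ attain the minimum in $\Phi_{25}(\lambda_0)$. We may assume $s\le p$. Indeed, if $s>p$ then $p$ is admissible, and it costs no more because $(s/p)^p\le e^{s-p}$.

Put $H=\max\{1,(k/s)^p/\lambda_0^2\}$. Include each $s$-subset of $[n]$ in a family $\mathcal F$, independently, with probability

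$$\pi=\min\Big\{1,\;n^2e^sH\Big/\binom ks\Big\}.$$

For each $T\in\mathcal F$, query $u^{\otimes p}$ for all $u\in\{0,\pm1\}^T$. Since $\binom ns/\binom ks\le(en/k)^s$, the expected number of queries is at most $n^2(3e^2n/k)^sH\le n^2\Phi_{25}(\lambda_0)$. We abort if the budget would be exceeded, which has probability at most $1/n\le1/200$.

Call a word *covered* if its letters lie in a member of $\mathcal F$. For $T'\subseteq T\in\mathcal F$ and $\varepsilon\in\{\pm1\}^{T'}$, inclusion–exclusion gives

$$\sum_{w\text{ with letter set }T'}\varepsilon_we_w=\sum_{T''\subseteq T'}(-1)^{|T'\setminus T''|}(\varepsilon\mathbf 1_{T''})^{\otimes p}.$$

So the left side lies in the span of the queries. Also, every query is supported on covered words. Hence, for $y\in U_k$, the tensor $\Pi y^{\otimes p}$ is the restriction of $y^{\otimes p}$ to the covered words.

The answers determine $\Pi Y$. We return the support of a vector $y\in U_k$ minimizing $\|\Pi Y-\lambda\Pi y^{\otimes p}\|$.

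Suppose that $y$ has the wrong support, and pick $i\in\operatorname{supp}(x)\setminus\operatorname{supp}(y)$. Then $\Delta^2:=\lambda^2\|\Pi(x^{\otimes p}-y^{\otimes p})\|^2$ is at least $\lambda^2k^{-p}$ times the number of covered words over $\operatorname{supp}(x)$ that contain $i$. There are two cases.

- If $\pi=1$, every word with at most $s$ letters is covered. By symmetry, at least a $1/k$ fraction of those over $\operatorname{supp}(x)$ contain $i$. Admissibility gives $\Delta^2\ge\lambda^2\,\mathbb P[N\le s]/k\ge n^3$.
- If $\pi<1$, the number of $T\in\mathcal F$ with $i\in T\subseteq\operatorname{supp}(x)$ is binomial with mean at least $ne^sH$. Except with probability $ne^{-n/8}$, it is at least half its mean for every $i\in\operatorname{supp}(x)$. Then (2) gives $\Delta^2\ge\lambda^2(s/k)^pHn/2\ge n^3$.

A given $y$ fits at least as well as $x$ with probability at most $e^{-\Delta^2/8}$. A union bound over the at most $3^n$ candidates completes the proof. ∎

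Unlike Algorithm 1, this algorithm uses exhaustive search to process its answers.

## 5 Query Lower Bounds

The main result of this section says that the span of $Q$ product tensors does essentially no better than $Q$ separate guesses.

**Theorem 8 (Projection bound).** *Let $p\ge t\ell$, and let $\Pi$ project onto the span of any $Q$ product tensors. Then*

$$\mathbb P_x\big[\|\Pi x^{\otimes p}\|^2>(t/k)^p\big]\le6Qe^{-t\ell}\le6Q(200k/n)^t.$$

It rests on the following lemma, proved in Appendix A.2.

**Lemma 9.** *Let $B\subseteq[p]$, and let $\mathcal W\subseteq[n]^B$ be any set of words with exactly $s$ letters each. Put $X_{\mathcal W}=\sum_{w\in\mathcal W}\xi_we_w$. Then*

$$\mathbb E\|\Pi_BX_{\mathcal W}\|^2\le Q\,4^{-s}e^{-\ell s}\,s^{|B|}.$$

*If moreover $t\le s$, and every word in $\mathcal W$ has at most $t$ letters in the positions of a set $A\subseteq B$, then $s^{|B|}$ can be replaced by $t^{|A|}s^{|B|-|A|}$.*

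*Proof of Theorem 8.* Put $m=t\ell$ and $\epsilon=Qe^{-t\ell}$. The function $s\mapsto e^{-\ell s}s^m$ is maximized at $s=t$. Therefore

$$Qe^{-\ell s}(s/t)^m\le\epsilon\qquad\text{for all }s>0. \tag{5}$$

Partition $[p]$ into blocks with sizes in $[m,2m)$. Fix a block $B$ of size $r$. Write it as a disjoint union $B_1\cup B_2$ with $|B_1|=m$ and $|B_2|<m$. Let $H_i$ be the part of $\xi^{\otimes B_i}$ on words with more than $t$ letters, so that $H_2=0$ if $B_2$ is empty. Then

$$\xi^{\otimes B}=H_1\otimes H_2+G,\qquad G=\sum_{s\ge1}(G_{1,s}+G_{2,s}).$$

Here $G_{i,s}$ collects the words with exactly $s$ letters for which $i$ is the first index such that $B_i$ carries at most $t$ letters.

We apply Lemma 9 to $G_{i,s}$, using its first form if $s\le t$ and its second form with $A=B_i$ if $s>t$. This gives

$$t^{-r}\,\mathbb E\|\Pi_BG_{i,s}\|^2\le Q\,4^{-s}e^{-\ell s}\cdot\begin{cases}(s/t)^r&\text{if }s\le t,\\(s/t)^{r-|B_i|}&\text{if }s>t.\end{cases}$$

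Since $r-|B_i|\le m\le r$, the last factor is at most $(s/t)^m$ in both cases. By (5), the right side is at most $4^{-s}\epsilon$. The triangle inequality in $L^2$ now yields

$$\mathbb E\,g^2\le4\epsilon,\qquad\text{where }g=t^{-r/2}\|\Pi_BG\|.$$

The tensor $H_i$ involves only words with $s>t$ letters, and for these $(s/t)^{|B_i|}\le(s/t)^m$. The same argument gives

$$\mathbb E\,h_i^2\le\epsilon,\qquad\text{where }h_i=t^{-|B_i|/2}\|\Pi_{B_i}H_i\|.$$

Set $Z_B=g^2+h_1^2+h_2^2$, so that $\mathbb EZ_B\le6\epsilon$. By (3),

$$t^{-r/2}\|\Pi_B\xi^{\otimes B}\|\le g+h_1h_2\le\frac{1+Z_B}2.$$

Let $d$ be the number of blocks, and let $\bar Z$ be the average of the $Z_B$. By (3) again and the AM–GM inequality,

$$t^{-p/2}\|\Pi\xi^{\otimes p}\|\le\prod_B\frac{1+Z_B}2\le\Big(\frac{1+\bar Z}2\Big)^d.$$

The right side exceeds $1$ only if $\bar Z>1$, which has probability at most $6\epsilon$. ∎

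We can now prove the lower bounds in Theorems 1 and 2.

**Theorem 10.** *Every algorithm making at most $Q$ queries is blind in each of the following cases.*

1. *$p\ge t\ln(n/k)$, $\;\lambda\le(k/t)^{p/2}/10\;$ and $\;Q\le(n/200k)^t/120$.*
2. *$\lambda_0\ge1$, $\;\lambda\le\lambda_0/20\;$ and $\;Q\le\Phi_{1/200}(\lambda_0)/(120n)$.*

*Proof.* In the first case, Theorem 8 gives (4) directly.

In the second case, write $\Phi=\Phi_{1/200}(\lambda_0)$ and $\lambda_0=(k/\tau)^{p/2}$, where $0<\tau\le k$. Put $t=\lfloor\tau\rfloor$. Since $\mathbb P[N\le s]\ge(s/k)^p$, the integer $\lceil\tau\rceil$ is admissible. By (1),

$$\Phi\le e^{\ell\lceil\tau\rceil}\le ne^{\ell t},\qquad\text{and hence}\qquad Q\le e^{\ell t}/120.$$

If $t=0$, the algorithm makes no query. If $t\ge1$ and $p\ge t\ell$, Theorem 8 again gives (4).

It remains to treat $p<t\ell$. Let $X_s$ be the part of $x^{\otimes p}$ on words with exactly $s$ letters. The inadmissible values of $s$ form an initial segment of $[k]$. By the definition of admissibility, the sum of the corresponding $X_s$ has norm less than $1/\lambda_0$. For admissible $s$, Lemma 9 gives

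$$\lambda_0^2\,\mathbb E\|\Pi X_s\|^2\le4^{-s}\,Qe^{-\ell s}(s/\tau)^p.$$

If $s\le\tau$, then $e^{-\ell s}(s/\tau)^p\le1/\Phi$ by the definition of $\Phi$. If $s>\tau$, then $(s/\tau)^p\le e^{p(s-\tau)/\tau}\le e^{\ell(s-\tau)}$, so $e^{-\ell s}(s/\tau)^p\le e^{-\ell t}$. In both cases the right side of the display is at most $4^{-s}/120$.

Thus the sum $X$ of the admissible parts satisfies $\lambda_0^2\,\mathbb E\|\Pi X\|^2\le1/120$. With probability at least $119/120$ we therefore have $\lambda\|\Pi x^{\otimes p}\|\le2\lambda/\lambda_0\le1/10$. This proves (4). ∎

## 6 Quantum Query Bounds

We use the phase oracle. The algorithm chooses a set $\Omega$ of at most $2^b$ product tensors, of arbitrary norms, which label the basis of a $b$-qubit query register, with $b\ge1$. A query applies

$$|V\rangle\longmapsto e^{i\langle Y,V\rangle}|V\rangle.$$

Controlled and inverse queries are obtained by including $0$ and $-V$ in $\Omega$. The workspace is unrestricted.

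**Theorem 11.** *Put $\delta=(200k/n)^t$.*

1. *Under the hypothesis of Theorem 6, $\operatorname{poly}(n)\,(25n/k)^{t/2}$ quantum queries recover $\operatorname{supp}(x)$ with probability at least $0.9$.*
2. *If $p\ge t\ln(n/k)$ and $\lambda\le\delta\,(k/t)^{p/2}$, then every algorithm making $Q$ quantum queries distinguishes $Y$ from $W$ with advantage at most $4800\,b^2Q^2\delta$.*

*Proof.* **Part 1.** Condition on the event from the proof of Theorem 6. Then $|y_i|\le\lambda+\nu$ for every query of Algorithm 1. Phase estimation, with the median of $O(t\ln n)$ repetitions, finds $y_i$ to accuracy $\nu/2$ with failure probability at most $1/(1000n|\mathcal L|)$. Each repetition takes one query, to a superposition of multiples of $u^{\otimes(p-1)}\otimes e_i$.

Run the test of Algorithm 1 with these estimates on a uniformly random $u\in\mathcal L$. It passes with probability at least $1/(2|\mathcal L|)$. Conditioned on passing, its output is correct with probability at least $0.99$. Amplitude amplification [BHMT02] produces a sample from this conditional law, with probability $0.99$, using $O(\sqrt{|\mathcal L|})$ runs.

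**Part 2.** Put $K=2bQ$. Expand the final state over the contents of the query register at each query. It takes the form

$$\sum_{V_1,\dots,V_Q\in\Omega}e^{i\langle Y,V_1+\dots+V_Q\rangle}\,\psi_{V_1,\dots,V_Q},$$

where the vectors $\psi_{V_1,\dots,V_Q}$ have norm at most one and do not depend on $Y$. So the acceptance probability is

$$F(Y)=\sum_jc_je^{i\langle Y,Z_j\rangle},\qquad\sum_j|c_j|\le2^K,$$

where each $Z_j$ is a sum of $2Q$ product tensors.

For $\gamma\ge0$, let $Y_\gamma$ be $W$ plus a $\mathrm{Poisson}(\gamma)$ number of independent copies of $\lambda x^{\otimes p}$. Then

$$f(\gamma):=\mathbb EF(Y_\gamma)=\sum_jc_j\,e^{-\|Z_j\|^2/2}\,e^{\gamma z_j},\qquad z_j=\mathbb E_xe^{i\lambda\langle Z_j,x^{\otimes p}\rangle}-1.$$

This formula extends $f$ to an entire function. We have $0\le f\le1$ on $[0,\infty)$, and

$$f'(0)=\mathbb EF(W+\lambda x^{\otimes p})-\mathbb EF(W).$$

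By Theorem 8, $\lambda|\langle Z_j,x^{\otimes p}\rangle|\le\delta\|Z_j\|$ except with probability $12Q\delta$. Hence $|z_j|\le24Q\delta+\delta\|Z_j\|$. Let $\Gamma=1/(12\delta)$. For complex $\gamma$ with $|\gamma|\le\Gamma$,

$$|f(\gamma)|\le2^K\max_{R\ge0}\exp\big(2Q+R/12-R^2/2\big)\le e^{3K}.$$

By Cauchy's estimate, the $j$-th Taylor coefficient of $f$ at $0$ has modulus at most $e^{3K}\Gamma^{-j}$. Let $q$ be the Taylor polynomial of degree $3K$. On $[0,\Gamma/e]$ we have $|f-q|\le\sum_{j>3K}e^{3K-j}<1$, and so $|q|\le2$.

Markov's inequality for polynomials states that $\max_I|q'|\le(2d^2/|I|)\max_I|q|$ when $q$ has degree at most $d$ and $I$ is an interval. Therefore

$$|f'(0)|=|q'(0)|\le\frac{36eK^2}\Gamma\le4800\,b^2Q^2\delta.\qquad∎$$

## A Deferred proofs and details

### A.1 Adaptive queries

*Proof of Lemma 5.* By conditioning on its random seed, we may assume that the algorithm is deterministic. We discard any query in the span of the earlier ones, since its answer is already known.

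Let $v_j$ be the normalized component of the $j$-th query orthogonal to the earlier queries. The answers carry the same information as the numbers $z_j=\langle W+X,v_j\rangle$. The tensor $v_j$ is determined by $z_1,\dots,z_{j-1}$ and is orthogonal to $v_1,\dots,v_{j-1}$. So, given the past, $z_j$ has law $N(\langle X,v_j\rangle,1)$.

Abort the algorithm just before any query that would make $\sum_j\langle X,v_j\rangle^2$ exceed $\eta^2$. By the chain rule, the KL divergence between the resulting transcripts on $W$ and on $W+X$ is at most $\eta^2/2$. By Pinsker's inequality, their total variation distance is at most $\eta/2$. For any set $E$ of outputs,

$$P_0(E)\le\mathbb P_0[\text{abort}]+\mathbb P_0[\text{no abort, output in }E]\le\mathbb P_0[\text{abort}]+\eta/2+P_X(E).$$

On the input $W$, the algorithm is aborted exactly when $\|\Pi X\|>\eta$. ∎

### A.2 The second moment bound

*Proof of Lemma 9.* The first statement is the second with $A=\emptyset$ and $t=s$, so we prove the second.

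**Step 1: a random cut.** For $L\subseteq B$, write $R=B\setminus L$. Say that $L$ *splits* a word $w$ if

- every letter of $w$ occurs in $w_L$, and
- every letter that occurs at least twice in $w$ also occurs in $w_R$.

Choose $L$ uniformly at random. A letter of multiplicity one meets these conditions with probability $1/2$. A letter of multiplicity $j\ge2$ meets them with probability $1-2^{1-j}\ge1/2$. Different letters occupy disjoint positions, so $\theta(w):=\mathbb P[L\text{ splits }w]\ge2^{-s}$ for $w\in\mathcal W$. Hence

$$X_{\mathcal W}=\mathbb E_LX^L,\qquad X^L=\sum_wc_L(w)\,\xi_we_w,\qquad c_L(w)=\frac{\mathbf 1[w\in\mathcal W,\ L\text{ splits }w]}{\theta(w)}\le2^s.$$

By convexity, it suffices to bound $\mathbb E\|\Pi_BX^L\|^2$ for each fixed $L$.

**Step 2: orthogonality.** Write $w=(y,z)$ with $y\in[n]^L$ and $z\in[n]^R$. For a set $J$ disjoint from the letters of $z$, let $\mathcal A(z,J)$ consist of those $y$ for which $c_L(y,z)\ne0$ and $J$ is the set of letters of $y$ that do not occur in $z$. Put

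$$T_{z,J}=\sum_{y\in\mathcal A(z,J)}c_L(y,z)\,\xi_y\xi_z\,e_y.$$

Since $\Pi_B\preceq\Pi_L\otimes I$,

$$\|\Pi_BX^L\|^2\le\sum_z\Big\|\sum_J\Pi_LT_{z,J}\Big\|^2.$$

By the definition of splitting, each letter of $J$ occurs exactly once in $(y,z)$. Let $J\ne J'$, and choose $i$ in their symmetric difference. Changing the sign of $\xi_i$ preserves the law of $\xi$. It negates one of $T_{z,J}$ and $T_{z,J'}$, and it fixes the other. So the cross terms have mean zero, and

$$\mathbb E\|\Pi_BX^L\|^2\le\sum_{z,J}\mathbb E\|\Pi_LT_{z,J}\|^2. \tag{6}$$

**Step 3: counting.** For $C\subseteq B$, put $M_C=2^s\,t^{|C\cap A|}s^{|C\setminus A|}$. This bounds the number of words on $C$, over a given alphabet of size $s$, that have at most $t$ letters in $C\cap A$.

All words in $\mathcal A(z,J)$ have the same $s$ letters, namely those of $z$ together with $J$. Hence $|\mathcal A(z,J)|\le M_L$. Moreover, $T_{z,J}$ vanishes unless these $s$ letters all lie in $\operatorname{supp}(x)$, which has probability at most $\rho^s$. By Cauchy–Schwarz,

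$$\mathbb E\|\Pi_LT_{z,J}\|^2\le\rho^s\,4^sM_L\sum_{y\in\mathcal A(z,J)}\|\Pi_Le_y\|^2.$$

A fixed $y$ belongs to at most $M_R$ of the sets $\mathcal A(z,J)$, because $z$ uses only letters of $y$, and $y$ and $z$ determine $J$. Also $\sum_y\|\Pi_Le_y\|^2=\operatorname{rank}\Pi_L\le Q$. Thus (6) is at most

$$Q(4\rho)^sM_LM_R=Q(16\rho)^s\,t^{|A|}s^{|B|-|A|}.$$

The lemma follows from (1). ∎

### A.3 Sharp exponents

By (2) and a union bound, for $s\le\min\{p,k\}$ we have

$$e^{-s}\binom ks(s/k)^p\le\mathbb P[N\le s]\le\binom ks(s/k)^p. \tag{7}$$

*Proof of Corollary 4.* **The case $\alpha<\beta$.** Here $p\gg\tau\ln n$. Fix a small $\epsilon>0$. For $t=\lceil(1+\epsilon)\tau\rceil$ we have $\lambda\ge(1+\epsilon)^{p/2}(k/t)^{p/2}$, so Theorems 6 and 11(1) apply. The quantum algorithm uses $\operatorname{poly}(n)$ query qubits because $\ln\lambda\le\operatorname{poly}(n)$. For $t=\lfloor(1-\epsilon)\tau\rfloor$ we have $\lambda\le(1-\epsilon)^{p/2}(k/t)^{p/2}$, so Theorems 10(1) and 11(2) apply.

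Theorem 11(2) concerns distinguishing, so we turn a recovery algorithm into a test. Take $2\lceil\tau\rceil$ coordinates of its output, and estimate $\langle Y,u^{\otimes p}\rangle$ for all flat unit vectors $u$ on them. With high probability, the noise is $O(\sqrt{\tau\ln n})$ uniformly over $U_{2\lceil\tau\rceil}$. If recovery succeeded, one of these vectors has signal at least $2^{p/2}$. This test costs $4^\tau\operatorname{poly}(n)=(n/k)^{o(\tau)}$ further queries. Letting $\epsilon\to0$ gives both exponents.

**The case $\alpha>\beta$.** Apply Theorem 7 with $\lambda_0=\lambda/n^2$, and Theorem 10(2) with $\lambda_0=20\lambda$. Both choices change $\tau$ by a factor $1+o(1)$.

For $s=\lfloor\sigma p\rfloor$ with fixed $\sigma\in(0,1]$, (7) gives

$$\ln\big(\lambda_0^2\,\mathbb P[N\le s]\big)=\big(\sigma(\kappa-\beta)-(\alpha-\beta)+o(1)\big)\,p\ln n.$$

So the least admissible $s$ is $(\sigma_0+o(1))p$, where $\sigma_0=\frac{\alpha-\beta}{\kappa-\beta}$. As in the proof of Theorem 7, values $s>p$ can be ignored. For the remaining admissible $s$, the logarithm of the cost in $\Phi_a$ is

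$$\big((s/p)(1-\kappa)+\alpha-\beta+o(1)\big)\,p\ln n.$$

Its minimum is $(\sigma_0(1-\beta)+o(1))\,p\ln n=(\sigma_0+o(1))\ln\binom np$. ∎

### A.4 The hypotheses of Theorem 1

**The order.** Let $k=\lfloor n^\kappa\rfloor$, $t\le\sqrt k$ and $p\le c\,t\ln n$. Suppose that $c$ is small, and $t$ and $p$ are large, in terms of $\kappa$. Take $\lambda_0=(k/t)^{p/2}/(10n^2)$. Then $s=\lceil t/2\rceil$ is admissible: this is immediate if $s\ge p$, and otherwise it follows from (7).

By Theorem 7, $n^{O(1)}2^p(25n/k)^{t/2}$ queries suffice at $\lambda=(k/t)^{p/2}/10$. This is far below $(n/200k)^t$. So in this range the hypothesis $p\ge t\ln(n/k)$ is necessary up to a constant factor.

**The rank of the queries.** Let $p$ be even, let $2t\le k$, and put $M=\mathbb E\,y^{\otimes p}$ for $y$ uniform in $U_k$. By symmetry, $\langle M,x^{\otimes p}\rangle=\mathbb E_y\langle x,y\rangle^p=\|M\|^2$ for every $x\in U_k$. So the measurement along $M/\|M\|$ has law $N(0,1)$ on $W$ and $N(\lambda\|M\|,1)$ on $Y$.

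With probability at least $(2n)^{-2t}$, the vector $y$ agrees with $x$ on $2t$ prescribed support coordinates. Given this event, $\langle x,y\rangle$ has mean $2t/k$. By Jensen's inequality, $\|M\|^2\ge(2n)^{-2t}(2t/k)^p$. For $\lambda=(k/t)^{p/2}/10$ and $p\ge3t\log_2(2n)$, we obtain $\lambda^2\|M\|^2\ge(2n)^t/100$. Hence this one measurement distinguishes $Y$ from $W$ with probability $1-o(1)$.
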